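# On the limits of min/sup points when controls and multipliers are discretized on different partitions

Claude

*Autonomous unpublished manuscript*

We determine the limits of the primal/dual discretization of non-convex control problems with Lipschitz data and a compact control set, when the controls have $N$ equal steps and the multipliers have $M$. The limits depend on the arithmetic of $N$ and $M$. The worst-case distance to an averaged problem is of the order of the reciprocal of the length of the shortest integer relation among $N$, $M$ and $1$.

## 1. Introduction

Let $U\subset\mathbb R^d$ be compact, and let $\Lambda$ assign a state $x=\Lambda u$ to each control $u:[0,1]\to U$. A constraint $f(t,u,x)\in E(t)$ is often imposed through a convex penalty $\theta$, such as the distance to $E(t)$. One then minimizes

$$F(u)=\int_0^1\big[\phi(t,u,x)+\theta(t,f(t,u,x))\big]\,dt. \tag{1.1}$$

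Since $F=\sup_{v\in L^2}L(\cdot,v)$, where

$$L(u,v)=\int_0^1\big[\phi(t,u,x)+\langle v,f(t,u,x)\rangle-\theta^*(t,v)\big]\,dt, \tag{1.2}$$

the solutions are the min/sup points of $L$. Restricting $u$ and $v$ to step functions gives a finite dimensional problem.

Wright [17] proved the consistency of primal/dual discretizations of convex control problems. Bagh [4] carried the method over to non-convex problems, using a variant of the lopsided convergence of Attouch and Wets [1]; see [9, 13] for the later theory of this convergence. In [4], the control and the multiplier share one partition. We ask what the scheme converges to when they do not.

The answer is, in general, a different control problem. Suppose the control has $N$ equal steps and the multiplier has $M$, and put

$$\lambda(N,M)=\min\big\{|a|+|b|+|aN-bM| : (a,b)\in\mathbb Z^2\setminus\{0\}\big\}. \tag{1.3}$$

For Lipschitz data, we construct integral functionals $F_\alpha$, $0\le\alpha\le1$, that depend on $\alpha$ with Hölder exponent $1/2$. For all $N$ and $M$, the discrete problem lies within $C/\lambda(N,M)$ of $F_{N/(N+M)}$. Both estimates are sharp in the worst case over the data.

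When $\lambda$ stays bounded, other limits appear, and we identify all of them. They can be far from the original problem. In Example 4.4, one additional step for the multiplier turns the solution $u=0$ into a square wave.

The closest work on two meshes that we know is that of Schiemann and Manns [15] on total variation with integer values. Their meshes are nested, their convergence theorem lets the mesh ratio tend to infinity, and the limit is the original problem. The convexifying effect of averaging is classical [2]. Incommensurate periods and moiré limits have been studied for coupled atomic chains [6, 10]. The quantity $1/\lambda$ is a form of the spectral test, which governs the isotropic discrepancy of lattice point sets [11].

Section 2 contains the assumptions, and Section 3 the convergence theorems. In Section 4, we characterize the pairs of partitions, uniform or not, that always give the correct value. We also show that, for a class of problems convex in the state, the possible limit values fill the duality gap. Section 5 proves sharpness.

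## 2. Preliminaries

Let $X$ be the set of measurable functions $u:[0,1]\to\operatorname{co}U$, and let $\|u\|_w=\max_t|\int_0^tu|$. This norm induces the weak $L^2$ topology on $X$, and $X$ is compact. We fix $K\ge1$ and assume the following throughout.

*Assumptions on the dynamics.* The set $U$ is nonempty and compact, $|z|\le K$ on $U$, and $\Lambda:X\to C([0,1];\mathbb R^{d'})$ satisfies

$$|\Lambda u(t)-\Lambda u'(t')|\le K\big(|t-t'|+\|u-u'\|_w\big).$$

By integration by parts and Gronwall's lemma, this covers control-affine differential equations with bounded Lipschitz coefficients.

*Assumptions on the cost and the constraint.* The functions $\phi$ and $f$ take values in $\mathbb R$ and $\mathbb R^j$. They are bounded by $K$ and are $K$-Lipschitz on $[0,1]\times U\times\mathbb R^{d'}$.

*Assumptions on the penalty.* The function $\theta:[0,1]\times\mathbb R^j\to\mathbb R$ is $K$-Lipschitz and convex in its second argument, and $|\theta(t,0)|\le K$. Its conjugate in that argument is $\theta^*$.

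The letter $C$ denotes constants that depend only on $K$ and the dimensions.

Let $\Pi$ and $\Pi'$ be finite partitions of $[0,1]$ into intervals, the *primal cells* $I$ and the *dual cells* $J$. If $u$ is $U$-valued and constant on the primal cells, put

$$V_{\Pi,\Pi'}(u)=\sup\{L(u,v): v\text{ is constant on the dual cells}\}.$$

Put $V_{\Pi,\Pi'}=+\infty$ elsewhere on $X$. Its minimizers are the *discrete min/sup points*. For uniform partitions with $N$ primal and $M$ dual cells, we write $V_{N,M}$ and $\mu_{N,M}=\min V_{N,M}$.

Let $f_J$ be the mean of $f(t,u,\Lambda u)$ over $J$, and choose any $t_J\in J$. Since $\theta^*(t,v)\le\theta^*(t',v)+K|t-t'|$, maximizing on each dual cell gives, for $u\in\operatorname{dom}V_{\Pi,\Pi'}$,

$$\Big|V_{\Pi,\Pi'}(u)-\int_0^1\phi(t,u,\Lambda u)\,dt-\sum_J|J|\,\theta(t_J,f_J)\Big|\le K\max_J|J|. \tag{2.1}$$

As in [13], we compare min/sup problems through the epigraphs of their sup-projections. Let $\mathbb D(G,G')$ be the infimum of the $\epsilon$ with the following property: for each $u\in\operatorname{dom}G$ there is $u'\in X$ with

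$$\|u-u'\|_w\le\epsilon,\qquad G'(u')\le G(u)+\epsilon,$$

and the same holds with $G$ and $G'$ exchanged. The triangle inequality holds, and $|\inf G-\inf G'|\le\mathbb D(G,G')$. If $\mathbb D(G_n,G)\to0$ and $G$ is lower semicontinuous (lsc), then $G_n$ epi-converges to $G$, so cluster points of minimizers of $G_n$ minimize $G$ (see [12, Chapter 7]).

Our limit problems are described by convex sets. A *field* is a family of compact convex sets $S(t,x)\subset\mathbb R^d\times[-C,C]$, piecewise continuous in $t$, that project onto $\operatorname{co}U$ and satisfy

$$S(t,x)\subset S(t,x')+\{0\}\times\big[-C|x-x'|,\,C|x-x'|\big]. \tag{2.2}$$

We associate with it

$$W_S(t,z,x)=\min\{s:(z,s)\in S(t,x)\},\qquad F_S(u)=\int_0^1W_S(t,u,\Lambda u)\,dt.$$

The integrand is bounded, convex and lsc in $z$, and $C$-Lipschitz in $x$. Hence $F_S$ is lsc on $X$ (see [7]).

We write $d_H$ for the Hausdorff distance. For compact convex sets, it is the largest difference of their support functions on unit vectors.

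**Lemma 2.1.** *For any two fields,*
$$\mathbb D(F_S,F_{S'})\le C\int_0^1\sup_x d_H\big(S(t,x),S'(t,x)\big)\,dt.$$

*Proof.* Call the integral $\epsilon$. Given $u\in X$ and $x=\Lambda u$, let $(u'(t),s'(t))$ be the projection of $(u(t),W_S(t,u(t),x(t)))$ onto $S'(t,x(t))$. Then $\|u-u'\|_w\le\epsilon$ and $\int W_{S'}(t,u',x)\,dt\le F_S(u)+\epsilon$. Replacing $x$ by $\Lambda u'$ costs at most $C\epsilon$. The argument is symmetric in $S$ and $S'$. ∎

We also need the following rounding theorem. Its role is that of sum-up rounding in mixed-integer control [14].

**Theorem 2.2** (Bárány and Grinberg [5]). *Let $R_1,\dots,R_b\subset\mathbb R^D$ have diameters at most $\epsilon$, and let $y_i\in\operatorname{co}R_i$. There are $y_i'\in R_i$ such that $|\sum_{i\le k}(y_i'-y_i)|\le2D\epsilon$ for all $k\le b$.*

## 3. Convergence on two partitions

To define the limit problems, we freeze $(t,x)$ and omit it from the notation. A *pattern* $\pi$ on a compact interval $B$ is a pair of finite partitions of $B$, one primal and one dual. For a $U$-valued $u$ that is constant on the primal cells, put

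$$\Phi(u)=\Big(\int_Bu,\ \int_B\phi(u)+\sum_J|J|\,\theta\big(f(u)_J\big)\Big).$$

We call the last coordinate the *cost* of $u$. Let $R(\pi)$ be the compact set of all the vectors $\Phi(u)$.

For $r>0$, $\sigma\in\mathbb R$ and an integer $k\ge1$, consider two partitions of $[\sigma,\sigma+kr]$. The *coarse* one has nodes $\sigma+ir$. The *fine* one has the integers as its interior nodes. We keep these names even if $r<1$. The resulting *standard pattern* is of *primal type* if the coarse partition is the primal one, and of *dual type* otherwise. For either type and for $\xi\in\mathbb R^{d+1}$, let

$$h_k(r,\sigma)=\max\{\langle\xi,y\rangle:y\in R(\pi)\}.$$

This function has period $1$ in the *phase* $\sigma$.

**Definition 3.1.** Let $0<\alpha<1$. If $\alpha\le1/2$, use the primal type and $r=(1-\alpha)/\alpha$. If $\alpha\ge1/2$, use the dual type and $r=\alpha/(1-\alpha)$. Then $S_\alpha$ is the compact convex set whose support function at $\xi$ is

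$$H(r)=\lim_{k\to\infty}\frac1{kr}\int_0^1h_k(r,\sigma)\,d\sigma.$$

With $\nu$ ranging over the probability measures on $U$, put

$$S_0=\operatorname{co}\big\{\big(z,\phi(z)+\theta(f(z))\big):z\in U\big\},\qquad S_1=\operatorname{co}\Big\{\Big(\int z\,d\nu,\ \int\phi\,d\nu+\theta\Big(\int f\,d\nu\Big)\Big)\Big\}.$$

We write $F_\alpha$ for the functional of the field $S_\alpha(t,x)$, and $\mu(\alpha)=\min F_\alpha$.

Thus $F_0$ is the usual relaxation of (1.1), while $F_1$ penalizes only the local average of $f$.

**Definition 3.2.** Let $p,q$ be coprime positive integers and let $\ell\in\mathbb Z$. Using the primal type, let $S^\sigma$ be the compact convex set with support function

$$H^\sigma=\lim_{k\to\infty}\frac{h_{kp}(q/p,\sigma)}{kq}.$$

We write $F_{p,q,\ell}$ for the functional of the field $S^{\ell t/p}(t,x)$.

The proofs below show that both definitions make sense.

**Theorem 3.3.** *Under the assumptions of Section 2, for all $N,M\ge1$ and all $\alpha,\alpha'\in[0,1]$,*

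$$\mathbb D\big(V_{N,M},F_{N/(N+M)}\big)\le\frac C{\lambda(N,M)}, \tag{3.1}$$

$$\mathbb D(F_\alpha,F_{\alpha'})\le C|\alpha-\alpha'|^{1/2}. \tag{3.2}$$

*Moreover, $F_1\le F_\alpha\le F_0$.*

**Theorem 3.4.** *Under the same assumptions, if $p,q$ are coprime positive integers and $pM-qN=\ell$, then*
$$\mathbb D(V_{N,M},F_{p,q,\ell})\le C'N^{-1/2},$$
*where $C'$ depends only on $K$, the dimensions, $p$, $q$ and $\ell$. Moreover, $F_1\le F_{p,q,\ell}\le F_0$.*

The proofs rest on four lemmas.

**Lemma 3.5.** (i) *Suppose two patterns have equally many primal nodes and equally many dual nodes, listed in order with repetitions allowed. Let $\Delta$ be the measure of the union of the segments joining corresponding nodes. Then $d_H(R(\pi),R(\pi'))\le C\Delta$.*

(ii) *Suppose $B$ is cut into intervals $B_i$, and the cells split by the cuts have total length $\beta$. Then $d_H\big(R(\pi),\sum_iR(\pi|B_i)\big)\le C\beta$.*

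*Proof.* Assign the same controls to corresponding primal cells. Then $\Phi$ depends only on the overlaps $a_{il}=|I_i\cap J_l|$. The function $(a,w)\mapsto a\theta(w/a)$, extended by $0$ at the origin, is $C$-Lipschitz on the cone $|w|\le Ka$. Hence $\Phi$ changes by at most $C\sum|a_{il}-a'_{il}|$.

A point outside the segments lies in $I_i\cap J_l$ if and only if it lies in $I'_i\cap J'_l$. The sum is therefore at most $2\Delta$, which proves (i).

For (ii), insert the cut points into both partitions. This amounts to moving repeated nodes inside the split cells, so (i) applies with $\Delta\le\beta$. For the new pattern, $R$ is exactly the stated sum. ∎

The last inequality of the next lemma is an analogue, for optimal values, of the Denjoy–Koksma inequality for sums along a rotation [8].

**Lemma 3.6.** *For either type and $|\xi|=1$, the limit $H(r)$ exists, and*

$$|h_{k+l}(r,\sigma)-h_k(r,\sigma)-h_l(r,\sigma+kr)|\le C, \tag{3.3}$$

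$$|h_k(r,\sigma)-h_k(r',\sigma')|\le Ck\big(|\sigma-\sigma'|+k|r-r'|\big), \tag{3.4}$$

$$\Big|\int_0^1h_k(r,\sigma)\,d\sigma-krH(r)\Big|\le C. \tag{3.5}$$

*If $p,q$ are coprime positive integers, then for every $\sigma$,*

$$|h_p(r,\sigma)-prH(r)|\le C\big(1+p|pr-q|\big). \tag{3.6}$$

*Proof.* A cut at a coarse node splits at most one fine cell, so Lemma 3.5(ii) gives (3.3).

For (3.4), list the fine nodes as the projections onto the underlying interval of the integers in a large fixed range. They move only within the segments traced by the two end points. Each of the $k+1$ coarse nodes moves by at most $|\sigma-\sigma'|+k|r-r'|$. Now apply Lemma 3.5(i).

Integrating (3.3) shows that $b_k=\int_0^1h_k\,d\sigma$ satisfies $|b_{k+l}-b_k-b_l|\le C$. Fekete's lemma, applied to $b_k+C$ and $C-b_k$, gives the limit and (3.5).

To prove (3.6), first take $r=q/p$. Decompose $h_{p+i}$ by (3.3) in both orders. Since $h_i(r,\sigma+q)=h_i(r,\sigma)$, we obtain

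$$|h_p(q/p,\sigma+iq/p)-h_p(q/p,\sigma)|\le C\qquad\text{for all }i\ge1.$$

Modulo $1$, the numbers $iq/p$ run through all multiples of $1/p$. By (3.4), a change of phase of at most $1/p$ changes $h_p$ by at most $C$. Thus the oscillation of $h_p(q/p,\cdot)$ is at most $C$.

For general $r$, it follows from (3.4) that the oscillation of $h_p(r,\cdot)$ is at most $C(1+p|pr-q|)$. Together with (3.5), this gives (3.6). ∎

In the next proof, the exponent $1/2$ comes from balancing a cutting error against a drift of the phase, as in the continuity theorem for spectra in [3].

**Lemma 3.7.** *The two definitions of $S_{1/2}$ agree. Each $S_\alpha$ is a field that is $C$-Lipschitz in $t$, and $d_H(S_\alpha,S_{\alpha'})\le C|\alpha-\alpha'|^{1/2}$.*

*Proof.* Let $r=1$ and $0<\sigma<1$. The primal type with phase $\sigma$ and the dual type with phase $1-\sigma$ are translates of each other, apart from end pieces of length at most $1$. Lemma 3.5(ii) gives the first claim.

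A change of $(t,x)$ leaves the first component of $\Phi(u)$ fixed, and changes the cost by at most $C|B|$ times the size of the change. Also, $|B|^{-1}\operatorname{co}R(\pi)$ is bounded by $C$ and projects onto $\operatorname{co}U$. These facts can be written as linear inequalities between support functions, so they survive averaging and limits. This gives the second claim.

Let $H(\infty)$ be the support function of $S_0$ for the primal type, and of $S_1$ for the dual type. We claim that $|h_1(r,\sigma)-rH(\infty)|\le C$ for $|\xi|=1$.

For the primal type the difference is zero, since $u$ is constant. For the dual type, $\Phi(u)/r\in S_1$. Conversely, by Carathéodory's theorem, any $\nu$ has the same integrals of $(z,\phi,f)$ as a measure with at most $d+j+2$ atoms. That measure is the distribution of a step function with at most $d+j+1$ jumps. Moving the jumps to fine nodes changes $\Phi$ by at most $C$. The claim follows, and (3.5) gives

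$$|H(r)-H(\infty)|\le C/r. \tag{3.7}$$

If $1\le r<r'\le r+1$, then (3.4) and (3.5) give

$$|rH(r)-r'H(r')|\le C\big(1/k+k(r'-r)\big).$$

Take $k=\lceil(r'-r)^{-1/2}\rceil$ and use $|H|\le C$. If $r'\ge r+1$, use (3.7) instead. In both cases,

$$|H(r)-H(r')|\le \frac Cr\min(r'-r,1)^{1/2}\qquad(1\le r<r'\le\infty).$$

The corresponding parameters satisfy $|\alpha-\alpha'|\ge\min(r'-r,1)/(6r^2)$. This proves the last claim on $[0,1/2]$ and on $[1/2,1]$, hence on $[0,1]$. ∎

The fourth lemma restores the time and the state.

**Lemma 3.8.** *Let $\pi=(\Pi,\Pi')$ be a pattern on $[0,1]$, cut into consecutive blocks $B_i$ with left end points $t_i$. Suppose all blocks and cells have length at most $\epsilon$, and the split cells have total length $\beta$. For $t\in B_i$, let*
$$S^*(t,x)=|B_i|^{-1}\operatorname{co}R(\pi|B_i),$$
*with the data frozen at $(t_i,x)$. Then $\mathbb D(V_{\Pi,\Pi'},F_{S^*})\le C(\epsilon+\beta)$.*

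*Proof.* Write $V=V_{\Pi,\Pi'}$. For a trajectory $x$, let $c_i(u,x)$ be the cost of $u$ in $\pi|B_i$, with the data frozen at $(t_i,x(t_i))$. Averaging is a contraction in $L^1$, so

$$\sum_i|c_i(u,x)-c_i(u',x')|\le C\big(\|u-u'\|_{L^1}+\|x-x'\|_\infty\big). \tag{3.8}$$

In (2.1), freezing the data costs $C\epsilon$ in total, and the split dual cells contribute at most $C\beta$. Hence

$$\Big|V(u)-\sum_ic_i(u,\Lambda u)\Big|\le C(\epsilon+\beta)\qquad(u\in\operatorname{dom}V). \tag{3.9}$$

Let $u\in\operatorname{dom}V$ and $x=\Lambda u$. Let $\tilde u$ equal the mean of $u$ on each block. Then $\|u-\tilde u\|_w\le C\epsilon$, and $(\tilde u(t),c_i(u,x)/|B_i|)\in S^*(t,x(t_i))$ for $t\in B_i$. By (2.2) and (3.9),
$$F_{S^*}(\tilde u)\le V(u)+C(\epsilon+\beta).$$

Conversely, let $u\in X$ and $x=\Lambda u$. Let $R_i=R(\pi|B_i)$, with the data frozen at $(t_i,x(t_i))$. Then

$$y_i=\int_{B_i}\big(u(t),W_{S^*}(t,u(t),x(t_i))\big)\,dt\in\operatorname{co}R_i,$$

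and the last coordinates of the $y_i$ add up to at most $F_{S^*}(u)+C\epsilon$. The sets $R_i$ have diameters at most $C\epsilon$. Theorem 2.2 therefore gives one control on each block, whose concatenation $\hat u$ satisfies

$$\|\hat u-u\|_w\le C\epsilon,\qquad\sum_ic_i(\hat u,x)\le F_{S^*}(u)+C\epsilon.$$

Redefine $\hat u$ to be constant on each split primal cell. This gives $u'\in\operatorname{dom}V$ with $\|u'-\hat u\|_{L^1}\le C\beta$, so $\|u'-u\|_w\le C(\epsilon+\beta)$. By (3.8) and (3.9), $V(u')\le F_{S^*}(u)+C(\epsilon+\beta)$. ∎

*Proof of Theorem 3.3.* Lemmas 2.1 and 3.7 give (3.2). Constant controls and Jensen's inequality give, for every pattern,

$$S_0\subset|B|^{-1}\operatorname{co}R(\pi)\subset S_1+\{0\}\times[0,C]. \tag{3.10}$$

These inclusions pass to $S_\alpha$, so $F_1\le F_\alpha\le F_0$.

For (3.1), put
$$n=\min(N,M),\quad m=\max(N,M),\quad r=m/n,\quad\alpha=N/(N+M),\quad\lambda=\lambda(N,M).$$
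Then $2\le\lambda\le n+1$, so $2n/\lambda\ge1$. Dirichlet's approximation theorem gives coprime positive integers $p,q$ with

$$p\le\frac{2n}\lambda,\qquad|pr-q|<\frac\lambda{2n}.$$

In particular, $p|pr-q|\le1$ and $|pm-qn|\le\lambda/2$. The definition of $\lambda$ now forces $p+q\ge\lambda/2$. Since $p\le pr$ and $q\le2pr$, we get $pr\ge\lambda/6$.

Cut $[0,1]$ into blocks of $p$ cells of the coarser partition, with possibly one shorter block at the end. There are at most $n/p$ cuts, and each splits at most one cell, of length $1/m$. Lemma 3.8 thus applies with
$$\epsilon=p/n\le2/\lambda,\qquad\beta\le1/(pr)\le6/\lambda.$$

After lengths are multiplied by $m$, each full block is a standard pattern with $k=p$. By (3.6) and the Lipschitz continuity of $S_\alpha$ in $t$, on each full block

$$d_H\big(S^*(t,x),S_\alpha(t,x)\big)\le\frac C{pr}+C\epsilon\le\frac C\lambda.$$

On the shorter block, whose length is at most $\epsilon$, this distance is at most $C$. Lemma 2.1 completes the proof. ∎

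*Proof of Theorem 3.4.* By (3.3) and periodicity, $k\mapsto h_{kp}(q/p,\sigma)$ is additive up to an error $C$. Hence $H^\sigma$ exists, and

$$|h_{kp}(q/p,\sigma)-kqH^\sigma|\le C\qquad(|\xi|=1). \tag{3.11}$$

By (3.4), $H^\sigma$ is $C'$-Lipschitz in $\sigma$. As in Lemma 3.7, $S^{\ell t/p}(t,x)$ is a field, and it is $C'$-Lipschitz in $t$. The order relations follow from (3.10).

Take $k=\lceil\sqrt N\rceil$, use blocks of $kp$ primal cells, and multiply lengths by $M$. The full block starting at $t_i=ikp/N$ becomes a standard pattern of primal type with

$$r=\frac MN=\frac qp+\frac\ell{pN},\qquad\sigma=Mt_i=ikq+\frac{\ell t_i}p.$$

By (3.4) and (3.11), its support function differs from $kqH^{\ell t_i/p}$ by at most $C'$ on unit vectors. Its length differs from $kq$ by at most $C'$. Hence $d_H(S^*,S^{\ell t/p})\le C'N^{-1/2}$ on the full blocks. Since $N\le C'M$, we also have $\epsilon,\beta\le C'N^{-1/2}$. Apply Lemmas 3.8 and 2.1. ∎

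The two theorems account for all limits on uniform partitions.

**Corollary 3.9.** *Every sequence of pairs with $N,M\to\infty$ has a subsequence of one of the following kinds.*

(i) *$\lambda(N,M)\to\infty$ and $N/(N+M)\to\alpha$. Then $V_{N,M}$ epi-converges to $F_\alpha$.*

(ii) *$pM-qN=\ell$ for fixed coprime $p,q\ge1$ and a fixed integer $\ell$. Then $V_{N,M}$ epi-converges to $F_{p,q,\ell}$.*

*In either case the optimal values converge, and every weak cluster point of discrete min/sup points minimizes the limit. If $N/M$ tends to $0$, to $\infty$, or to an irrational number, the whole sequence is of the first kind.*

*Proof.* If $\lambda$ is bounded along a subsequence, one relation $aN-bM=c$ with $(a,b)\ne0$ holds infinitely often. Since $N,M\to\infty$, the integers $a,b$ are nonzero and have the same sign. Dividing by their greatest common divisor gives (ii), and then $N/M\to p/q$. The rest follows from Theorems 3.3 and 3.4. ∎

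**Remark 3.10.** In [4], the penalty is also replaced by its Moreau envelopes. For a Lipschitz penalty these converge uniformly, so they do not affect the limits.

## 4. Applications

We first determine when the scheme gives the correct value. For arbitrary partitions, put

$$\kappa(\Pi,\Pi')=1-\sum_{I,J}\frac{|I\cap J|^2}{|J|}.$$

This number is nonnegative, and it vanishes exactly when $\Pi'$ refines $\Pi$.

**Theorem 4.1.** *We have $\mu(0)=\inf_u\sup_vL$. If all cells have length at most $\epsilon$, then*
$$\mathbb D(V_{\Pi,\Pi'},F_0)\le C\big(\epsilon+\kappa(\Pi,\Pi')\big).$$
*Along a sequence of pairs of partitions whose mesh sizes tend to zero, the discrete values converge to $\inf\sup L$ for every problem satisfying the assumptions of Section 2 if and only if $\kappa\to0$.*

*Proof.* Apply Lemma 3.8 to $(\Pi,\Pi)$, with the cells as blocks. Then $\beta=0$ and $S^*(t,x)=S_0(t_i,x)$, so $\mathbb D(V_{\Pi,\Pi},F_0)\le C\epsilon$.

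For a step control and $t\in I\cap J$,
$$|f(t,u(t),\Lambda u(t))-f_J|\le C\epsilon+2K\big(1-|I\cap J|/|J|\big).$$
Integrating and using (2.1), we get $|V_{\Pi,\Pi'}-F|\le C(\epsilon+\kappa)$ on $\operatorname{dom}V_{\Pi,\Pi'}$. In particular, $|V_{\Pi,\Pi}-F|\le C\epsilon$ there. This proves the estimate. It also gives $\inf F\le\mu(0)$, and the reverse inequality holds because $F\ge F_0$.

For necessity, take

$$U=\{-1,1\},\quad\phi=0,\quad f=z,\quad\theta(w)=\begin{cases}w^2,&|w|\le1,\\2|w|-1,&|w|\ge1.\end{cases} \tag{4.1}$$

Here $F\equiv1$. Independent uniform signs on the primal cells give $V_{\Pi,\Pi'}$ the expected value $1-\kappa$. Its minimum is therefore at most $1-\kappa$. ∎

Call the problem *convex in the state* if $\Lambda$ is affine and, on a convex set containing the values of all states,
$$\phi=\phi_1(t,z)+\phi_2(t,x),\qquad f=f_1(t,z)+A(t)x,$$
with continuous terms and with $\phi_2$ convex in $x$. No convexity in the control is required.

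**Theorem 4.2.** *The set of limit points of $\mu_{N,M}$ as $N,M\to\infty$ is $[\mu(1),\mu(0)]$. If the problem is convex in the state, this interval is*
$$\Big[\sup_v\inf_uL,\ \inf_u\sup_vL\Big].$$
*For such a problem, $\mu_{N,M}$ has a limit as $N,M\to\infty$ independently if and only if there is no duality gap.*

*Proof.* By Corollary 3.9 and the order relations, all limit points lie in $[\mu(1),\mu(0)]$. They form a closed set that contains $\mu(\alpha)$ for every irrational $\alpha$. Since $\mu$ is continuous on $[0,1]$, this set is the whole interval.

Suppose the problem is convex in the state. Let $Y$ be the convex, weakly compact set of measurable selections $(u,s,w)$ of
$$t\mapsto\operatorname{co}\{(z,\phi_1(t,z),f_1(t,z)):z\in U\}.$$
For $v$ with $\int\theta^*(t,v)\,dt<\infty$, extend $L(\cdot,v)$ to $Y$ by the formula

$$\int_0^1\big[s+\phi_2(t,\Lambda u)+\langle v,w+A\Lambda u\rangle-\theta^*(t,v)\big]\,dt.$$

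This function is convex and weakly continuous on $Y$, and concave and weakly upper semicontinuous in $v$. By the minimax theorem [16], its min/sup equals its sup/min.

The min/sup is $\mu(1)$, by the definition of $S_1$, the convexity of $\theta$, and measurable selection. By Lyapunov's convexity theorem, the selections coming from $U$-valued controls are weakly dense in $Y$. Hence the sup/min is $\sup_v\inf_uL$. ∎

**Example 4.3.** Take the data (4.1) and $N\le M$. Each dual cell contains at most one primal node in its interior, so alternating signs are optimal. A dual cell divided in proportions $s$ and $1-s$ then costs $(1-4s(1-s))/M$.

Let $g=\gcd(N,M)$. The fractional parts of $iM/N$, $0\le i<N$, run $g$ times through the multiples of $g/N$ in $[0,1)$. Summing, we find

$$\mu_{N,M}=1-\frac{2N}{3M}+\frac{2\gcd(N,M)^2}{3NM}.$$

By Theorem 3.3, the first two terms are $\mu(N/(N+M))$. The third term shows a resonance at every rational ratio in $(0,1]$. In particular, $\mu_{N,N}=1$, whereas $\mu_{N,N+1}\to1/3$.

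**Example 4.4.** Let
$$U=\{0,1,2\},\quad\phi(z)=-z/3,\quad f(0)=0,\quad f(1)=1,\quad f(2)=-1,\quad\theta(w)=|w|.$$
The three controls have penalized costs $0$, $2/3$ and $1/3$. Thus the penalty is exact, and the unique solution is $u=0$.

Take $p=q=1$, and let $s$ be the distance from the phase to $\mathbb Z$. Suppose the controls $1$ and $2$ occupy proportions $a_1$ and $a_2$ of a long standard pattern. Each adjacent pair $\{1,2\}$ saves $2s$. Up to end effects, the mean cost is therefore at least the convex function

$$\tfrac23a_1+\tfrac13a_2-4s\min(a_1,a_2).$$

Its unique minimizer is $(0,0)$ if $s<1/4$, and $(1/2,1/2)$ if $s>1/4$. The minimum is attained by the zero control in the first case and by alternation in the second. By Theorem 3.4, the discrete min/sup points for $M=N+\ell$ converge weakly to

$$u(t)=\begin{cases}3/2,&\operatorname{dist}(\ell t,\mathbb Z)>1/4,\\0,&\text{otherwise.}\end{cases}$$

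This is a square wave with $|\ell|$ periods, although the data do not depend on time.

**Remark 4.5.** If $U$ is convex and $\phi+\theta\circ f$ is convex in the control, then $F_0=F$. For $\Pi=\Pi'$, Theorem 4.1 then gives the conclusion of [4, Theorem 5.4] in our setting.

Some such condition is needed. Take $U=[-1,1]$, $\Lambda u(t)=\int_0^tu$, $\phi=\min(x^2,1)$, $f=1-z^2$ and $\theta=|w|$. Then $F_0(u)=\int x^2\,dt$, so for $N=M$ the discrete min/sup points converge weakly to $0$. But $F(0)=1$ and $\inf F=0$. The passage to the limit in [4, (5.35)] uses weak continuity of $u\mapsto f(\cdot,u,\Lambda u)$, which fails here.

## 5. Sharpness

We now show that neither estimate of Theorem 3.3 can be improved uniformly over the data.

**Theorem 5.1.** *There are absolute constants $K_0$ and $c>0$ for which the following hold among the problems with $\Lambda=0$, $K\le K_0$, $d\le4$ and $j\le5$.*

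(i) *For every $N,M\ge1$, some problem satisfies*
$$\big|\mu_{N,M}-\mu\big(N/(N+M)\big)\big|\ge c/\lambda(N,M).$$

(ii) *For every integer $k\ge12$ and $\alpha_k=1/(2+k^{-2})$, some problem satisfies*
$$|\mu(\alpha_k)-\mu(1/2)|\ge c\,|\alpha_k-1/2|^{1/2}.$$

In this section, $c$ and $C$ denote positive absolute constants. Without a state, $F_\alpha$ is minimized separately at each time. Taking $\xi=(0,-1)$ in Definition 3.1, we see that $\mu(\alpha)$ is the time integral of the limiting least cost per unit length of a standard pattern, averaged over the phase.

*Proof of (i).* Keep $n,m,r,\alpha,\lambda$ from the proof of Theorem 3.3. We construct a nonnegative perturbation of the cost that is almost invisible on the given partitions, but not at a typical phase.

*Reduction.* An error $c/n$ is always attained. If $N\le M$, take $U=[0,1]$, $\phi=|z-t|$, $f=0$ and $\theta=0$; the error is $1/(4N)$. If $N>M$, take $U=\{0\}$, $\phi=0$, $f=M^{-1}\sin2\pi Mt$ and $\theta=|w|$; the error is $2/(\pi M)$.

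It thus suffices to obtain an error of at least $c/\lambda-C/n$ when $\lambda\le n$. In that case, a shortest relation can be written as

$$pm-qn=\ell,\qquad p\ge1,\qquad p+|q|+|\ell|=\lambda,$$

and $pr=q+\ell/n\le\lambda$.

*The data.* Measure the lengths of cells in units of $1/m$. Primal cells then have length $P=m/N$, and dual cells have length $Q=m/M$. One of these numbers is $1$ and the other is $r$. For $1\le y\le10$, put

$$g(t,y)=\delta\,(y-1)(10-y)\Big(\cos\frac{2\pi p}y-\cos2\pi\ell t\Big)^2,\qquad\delta=\frac{\delta_0r}\lambda.$$

Since $\delta p\le\delta_0$, we can fix an absolute $\delta_0>0$ such that $g\le1/2$ and $|\partial_yg|\le1/20$. Expanding the square gives $g(t,y)=\langle\tau(t),G(y)\rangle$, where

$$\tau(t)=\tfrac12\big(1,\cos2\pi\ell t,\cos^22\pi\ell t\big),\qquad|\tau|\le1,\qquad\Gamma:=\max|G|\le C\delta,\qquad|G'|\le C.$$

Let $U=\{0\}\cup\{ye_i:1\le y\le10,\ i=1,2\}\subset\mathbb R^2$. A primal cell with control $ye_i$ is called *active*, with *amplitude* $y$ and *color* $i$. Put $\phi(0)=0$, $f(0)=0$, and

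$$\phi(ye_i)=\frac{1+y/20}P,\qquad f(ye_i)=\Big(ye_i,\frac{G(y)}P\Big)\in\mathbb R^2\times\mathbb R^3,$$

$$\theta(t,w,w')=-\sum_{i=1}^2\min\Big(w_i,\frac1Q\Big)+\min_{|b|\le2\Gamma/r}\big(\langle\tau(t),b\rangle+|w'-b|\big).$$

The last term is convex and $1$-Lipschitz in $w'$. It is at least $\langle\tau(t),w'\rangle$, with equality if $|w'|\le2\Gamma/r$. Its Lipschitz constant in $t$ is at most $C|\ell|\Gamma/r\le C$. The assumptions of Section 2 therefore hold with an absolute $K$.

We mark this problem with a superscript $g$, and the same problem with $\delta=0$ with a superscript $0$.

*The frozen problem.* For a primal cell $I$, put

$$\chi_I(y)=1+\frac y{20}-\sum_J\min\big(|I\cap J|\,y,1\big).$$

The function $\min(\cdot,1)$ is subadditive on $[0,\infty)$. So, in a pattern made of full cells, the cost of a control is at least

$$\sum_{I\text{ active}}\big[\chi_I(y_I)+g(t,y_I)\big]. \tag{5.1}$$

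Equality holds if no active cell is contained in a dual cell and successive active cells have different colors. Indeed, each dual cell then meets at most two active cells, and their colors differ. Since $|I\cap J|\le1$, we also have $|w'|\le2\Gamma/(PQ)=2\Gamma/r$.

A cell contained in a dual cell has $\chi_I>0$. The least cost is therefore

$$\sum_I\gamma_I^g,\qquad\gamma_I^g=\min\Big\{0,\ \min_{1\le y\le10}\big[\chi_I(y)+g(t,y)\big]\Big\}. \tag{5.2}$$

In a standard pattern, the two truncated fine cells alter this formula by at most $C$.

*The averaged values.* We always have $\gamma_I^g\ge\gamma_I^0$. Take an interior coarse node of a standard pattern, and let $a$ be its distance to the next fine node on the right. For a uniform phase, $a$ is uniform in $(0,1)$.

Let $I$ be the primal cell containing the segment between these two nodes. One overlap of $I$ equals $a$, another is the fractional part $\{P-a\}$, and all its other positive overlaps equal $1$. Choose

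$$A=[1/3,1/2]\ \text{ if }\{P\}<1/3,\qquad A=[1/8,1/6]\ \text{ otherwise.}$$

For $a\in A$, we have $\{P-a\}\ge a$. Thus $I$ has at least two positive overlaps, the smallest being $a$. Consequently $\chi_I(1/a)\le-3/5$. The slope of $\chi_I$ is $1/20$ to the right of $1/a$, and less than $-1/20$ to its left. By our bounds on $g$,

$$\gamma_I^g-\gamma_I^0=g(t,1/a).$$

Different coarse nodes give different cells $I$, and there are $1/r$ coarse nodes per unit length. Hence

$$\mu^g(\alpha)-\mu^0(\alpha)\ge\frac1r\int_0^1\!\!\int_Ag(t,1/a)\,da\,dt\ge\frac{c\,\delta}r=\frac{c\,\delta_0}\lambda. \tag{5.3}$$

For the second inequality, note that $(y-1)(10-y)\ge8$ on $[2,8]$. Also, $\min_b\int_A(\cos2\pi pa-b)^2\,da$ is positive for each $p\ge1$ and tends to $|A|/2$, so it is bounded away from zero.

*The discrete values.* Problem $0$ does not depend on time, so (5.2) provides an optimal control for $V^0_{N,M}$. Since $\chi_I$ is piecewise linear, each amplitude can be chosen to be $1$, $10$, or $1/a$ for an overlap $a<1$ of $I$.

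In the first two cases, $g(\cdot,y_I)=0$. In the third, the overlap joins a fine node to a coarse node, located at some time $i/n$. Then $a\equiv\pm ir$ and $pa\equiv\pm\ell i/n$ modulo $1$, so $g(i/n,y_I)=0$.

In every case, if $t_J$ is a time in a dual cell meeting $I$, then
$$g(t_J,y_I)\le C\delta|\ell|/n\le Cr/n.$$
There are at most $n$ active cells, and their contributions carry the factor $1/m$. Using the same control in problem $g$, we obtain from (2.1)

$$\mu^g_{N,M}\le\mu^0_{N,M}+C/n. \tag{5.4}$$

By (5.3) and (5.4), one of the two problems has error at least $c/\lambda-C/n$. ∎

*Proof of (ii).* Give the vectors $e_1+e_2$ and $e_3+e_4$ of $\mathbb R^4$ the sign $+$, and give $e_1+e_3$ and $e_2+e_4$ the sign $-$. Let $U$ consist of their multiples by $y\in[2,3]$. Put

$$f(z)=z,\qquad\theta(w)=-\frac12\sum_{i=1}^4\min(w_i,1),\qquad\phi=\frac y{20}+g_\pm(y),$$

where the sign is that of the control and

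$$g_\pm(y)=\frac1{100k}\max\Big(\pm\sin\frac{2\pi k}y,\,0\Big).$$

Again we compare this problem $g$ with the problem $0$ in which $g_\pm=0$.

Consider a standard pattern of primal type with $r\ge1$, and ignore the bounded contribution of its ends. By subadditivity, the cost is at least

$$\sum_I\big[\chi_I(y_I)+rg_\pm(y_I)\big],\qquad\chi_I(y)=\frac{ry}{20}-\sum_J\min\big(|I\cap J|\,y,1\big). \tag{5.5}$$

Equality holds when the two vectors of one sign alternate. In particular, the least cost in problem $0$ is $\sum_I\min\chi_I$.

For $r=1$, all the $\chi_I$ coincide, and one of $g_+,g_-$ vanishes at any given minimizer. Hence $\mu^g(1/2)=\mu^0(1/2)$.

Now let $r=1+k^{-2}$, which corresponds to $\alpha_k$. The first overlap $a$ decreases by $k^{-2}$, modulo $1$, from each primal cell to the next. Group the primal cells into consecutive runs of $k$. Call a run *good* if its first cell has $a\in[1/3+1/k,\,1/2]$. For a uniform phase, each run is good with probability at least $1/12$.

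In a good run, each cell has two overlaps, $a\in[1/3,1/2]$ and $r-a\ge a$. Therefore $\chi_I(y)\ge\min\chi_I+|y-1/a|/20$. Since $rg_\pm$ is $(1/20)$-Lipschitz,

$$\chi_I(y)+rg_\pm(y)\ge\min\chi_I+g_\pm(1/a).$$

Suppose the sign is constant on the run. The numbers $ka$ are $k$ equally spaced points modulo $1$, so $\pm\sin2\pi ka\ge1/2$ for at least $k/4$ of them. The terms $g_\pm(1/a)$ then add up to at least $1/800$.

Suppose instead that the sign changes within the run. Then two neighboring controls share a coordinate. In the dual cell between them, their contributions to this coordinate are at least $2/3$ and $1$. The cost in that cell exceeds the bound used in (5.5) by at least $1/3$.

Every good run thus adds at least $1/800$ to $\sum_I\min\chi_I$. Averaging over the phase gives $\mu^g(\alpha_k)-\mu^0(\alpha_k)\ge c/k$. Hence one of the two problems satisfies $|\mu(\alpha_k)-\mu(1/2)|\ge c/(2k)$. Since $|\alpha_k-1/2|\le k^{-2}$, this proves (ii). ∎

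**Remark 5.2.** The problems in Theorem 5.1 depend on $(N,M)$ or on $k$, and their penalties are general convex Lipschitz functions. A fixed problem may converge faster, as Example 4.3 shows.

**Remark 5.3.** The Lipschitz continuity of $\theta$ is what makes cuts inexpensive in Lemma 3.5. Our results do not cover hard constraints, for which $\theta$ is an indicator function.
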